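\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cL{\mathcal{L}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\bv{\mathbf{v}}
\def\bk{\mathbf{k}}
\def\efin{e_{\mathrm{fin}}}
\def\eeq{e_{\mathrm{eq}}}
\def\ve{\varepsilon}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the price of long-time accuracy in the diffusion approximation of stochastic gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a strongly convex expected loss, Li and Wang showed that a diffusion approximates stochastic gradient descent (SGD) with step size $\eta$ with weak error $O(\eta^2)$ at all times, hence also at equilibrium. We determine what it costs to do better at equilibrium. Suppose the gradient noise at the minimizer is nondegenerate and skewed. If a diffusion with regular coefficients matches the invariant law of SGD to $o(\eta^2)$, then its error on the time interval $[0,1]$ is at least $c\eta^{3/2}$. This is sharp: a uniform-in-time error $O(\eta^{3/2})$ is compatible with any prescribed order at equilibrium. In dimension one, rough coefficients do not help. In higher dimensions they do: if the diffusion matrix has Lipschitz constant $K\lesssim1/\eta$, the optimal error is of order $\min\{\eta^{3/2},\eta/K\}$. In particular, a diffusion oscillating on the scale of one step is second order uniformly in time and of arbitrary order at equilibrium. The lower bounds come from a sharp inequality between accuracy and irreversibility, which also covers Markov models with jumps.
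\end{abstract}

\section{Introduction}\label{sec:intro}

Stochastic gradient descent (SGD) minimizes an expected loss $f(x)=\E f(x;\xi)$ over $x\in\R^d$ by the iteration
\begin{equation}\label{eq:sgd}
X_{n+1}=X_n-\eta\nabla f(X_n;\xi_n),
\end{equation}
where $\eta>0$ is the step size and the samples $\xi_n$ are i.i.d. The iterates form a Markov chain with transition operator $\cS\varphi(x)=\E\varphi(x-\eta\nabla f(x;\xi))$. Let $\Sigma(x)$ be the covariance of $\nabla f(x;\xi)$. The standard continuous model of \eqref{eq:sgd} is the stochastic differential equation (SDE)
\begin{equation}\label{eq:sme}
dY=-\nabla\Big(f+\frac\eta4|\nabla f|^2\Big)(Y)\,dt+\sqrt{\eta\Sigma(Y)}\,dW,
\end{equation}
which has weak order two on bounded time intervals \cite{LTE,HLLL}.

Feng et al.\ \cite{FGLLL} obtained estimates for all times after replacing the SDE by a truncated expansion of its Kolmogorov equation. Li and Wang \cite{LW} then treated the SDE itself. For strongly convex $f$ and confining samples, and with $\Sigma$ cut off outside a ball, they proved
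\begin{equation}\label{eq:LW}
\sup_{n\ge0}\sup_{|x|<R}\big|\E_x\varphi(X_n)-\E_x\varphi(Y_{n\eta})\big|\le C\eta^2,\qquad\varphi\in C^4.
\end{equation}
Later work includes uniform bounds for Gaussian noise with time-dependent covariance \cite{BDE} and an SDE with Hessian-dependent coefficients \cite{LSZH}. For general losses these are again of order two.

The purpose of \eqref{eq:LW} is to study SGD as $n\to\infty$ through the invariant law of the SDE \cite[Section 4.1]{LW}. In this limit, order two gives limited information. The stationary third moments of SGD about the minimizer $x_*$ are themselves $O(\eta^2)$, so the first non-Gaussian feature of the invariant law is hidden in the error term. Can the coefficients be changed so that \eqref{eq:LW} survives and the invariant law becomes more accurate?

The closest earlier work concerns the invariant law alone. Braverman, Dai and Fang \cite{BDF} correct the diffusion coefficient to obtain higher-order approximations of stationary distributions. Their method is restricted to one-dimensional chains, and their error bounds are proved for a queueing model. For SGD, expansions of stationary moments are given in \cite{DDB}. Quantitative Gaussian approximations are given in \cite{WWN,Seo}, and \cite{Seo} derives a lower bound for the Gaussian approximation from a third cumulant. In the reverse problem of discretizing an SDE, a scheme of low weak order may have high order for the invariant law \cite{AVZ}. To our knowledge, it has not been shown before that accuracy at equilibrium can force a loss of accuracy at finite times.

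We show that this happens whenever the tensor
\[
\kappa:=\E\big[\nabla f(x_*;\xi)^{\otimes3}\big]
\]
is nonzero, and we find the exact loss. Consider diffusions $dY=b\,dt+\sqrt{\eta\Lambda}\,dW$ with bounded, $\eta$-dependent coefficients, where $\Lambda$ is elliptic and $K$-Lipschitz near $x_*$ and $1\lesssim K\lesssim1/\eta$. Among those whose invariant law is accurate to $o(\eta^2)$, the smallest uniform-in-time weak error is of order
\begin{equation}\label{eq:rate}
\mathfrak r(\eta,K):=
\begin{cases}
\eta^{3/2},&d=1,\\
\min\{\eta^{3/2},\ \eta/K\},&d\ge2.
\end{cases}
\end{equation}
The lower bound already holds on the time interval $[0,1]$. The upper bound is attained with equilibrium error $O(\eta^N)$, for any given $N$. So the answer to the question above is no if $d=1$ or $K\ll1/\eta$, and yes if $d\ge2$ and $\Lambda$ may vary on the length scale $\eta$. If $\kappa=0$, the answer is yes with bounded $K$.

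The lower bound rests on time irreversibility. The asymmetry of the two-time correlation between an observable and its square is a classical sign of irreversibility. Bounds on such asymmetries by dissipation are studied in stochastic thermodynamics; see \cite{OIK} and its references. We show that an accurate model inherits this asymmetry from SGD. The construction for large $K$ uses a fact from periodic homogenization in nondivergence form: the third-order homogenized tensor can be nonzero when $d\ge2$ \cite{GTY,GST}. There it slows down convergence. Here we prescribe it, so that a second-order operator imitates the skewness of SGD.

Section \ref{sec:setup} gives the definitions and the auxiliary estimates. Section \ref{sec:main} states and proves the main results, and Section \ref{sec:disc} discusses their meaning and their limits.

\section{Setup and auxiliary results}\label{sec:setup}

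After stating the assumptions, we collect three tools. Lemma \ref{lem:sgd} describes the invariant law of SGD. Lemma \ref{lem:V} provides a smooth function that follows SGD for all times. Proposition \ref{prop:D} bounds the irreversibility of a diffusion by the Lipschitz constant of its diffusion matrix.

\begin{assumption}\label{ass}
The losses have the following properties.
\begin{itemize}
\item[(i)] Each $\nabla f(\cdot;\xi)$ is smooth, and it and its derivatives are bounded on compact sets uniformly in $\xi$. There are $\nu,L>0$ such that $x\cdot\nabla f(x;\xi)\ge\nu|x|^2$ for all $\xi$ and $|x|\ge L$.
\item[(ii)] The expected loss $f$ is $\mu$-strongly convex, with minimizer $x_*$.
\item[(iii)] The matrix $\Sigma_*:=\Sigma(x_*)$ is positive definite.
\end{itemize}
\end{assumption}

\begin{remark}
Parts (i) and (ii) are the setting of \cite{LW}, with uniform bounds on the higher derivatives added. These bounds are automatic for finite sums. The samples need not be convex. Part (iii) is needed only for the constructions. An example with $\kappa\neq0$ is $f(x;\xi)=\frac12|x-\xi|^2$, where $\xi$ has independent Bernoulli$(1/3)$ coordinates.
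\end{remark}

Fix $R>L$ and an integer $N\ge3$, and note that $|x_*|<L$. Put
\[
B=\{|x|\le R\},\quad B'=\{|x|\le R+2\},\quad H=\nabla^2f(x_*),\quad y=x-x_*,\quad z=y/\sqrt\eta .
\]
The norm $\|\cdot\|_{C^k}$ is the supremum over $\R^d$ of the derivatives of order $0,\dots,k$. Throughout, $\eta$ is sufficiently small. The threshold and the positive constants $c,C$ depend only on the losses, $R$, $N$ and, where it appears, $M$.

Let $\Lambda_0=\zeta\Sigma$, where $0\le\zeta\le1$ is smooth, equals $1$ on $B$ and vanishes for $|x|\ge R+1$. Let $b_0$ be the drift in \eqref{eq:sme}. The truncated diffusion of \cite{LW} has generator $\cL=b_0\cdot\nabla+\frac\eta2\Lambda_0:\nabla^2=\cL_1+\eta\cL_2$, where
\[
\cL_1=-\nabla f\cdot\nabla,\qquad\cL_2=-\tfrac14\nabla|\nabla f|^2\cdot\nabla+\tfrac12\Lambda_0:\nabla^2 .
\]
For $x\in B$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\cS\phi=\phi+\eta\cL\phi+\frac{\eta^2}2\cL_1^2\phi-\frac{\eta^3}6\E[\nabla f(x;\xi)^{\otimes3}]:\nabla^3\phi+O\big(\eta^4\sup|\nabla^4\phi|\big),
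\end{equation}
with the supremum taken over the segments from $x$ to the points $x-\eta\nabla f(x;\xi)$.

\begin{lemma}\label{lem:sgd}
SGD started in $B$ stays in $B$ and has a unique invariant law $\pi_\eta$ there. For $x\in B$ and $j\ge1$,
\[
|\cS^n\varphi(x)-\pi_\eta(\varphi)|\le Ce^{-\mu n\eta/2}\|\varphi\|_{C^1},\qquad\pi_\eta(|z|^j)\le C_j .
\]
\end{lemma}

\begin{proof}
The invariance of $B$ is proved as in \cite[Lemma 1]{LW}. If $|x|\le L$, then $|X_1|\le L+C\eta\le R$. If $L\le|x|\le R$, then $|X_1|^2\le|x|^2-2\eta\nu L^2+C\eta^2\le|x|^2$. Two copies started in $B$ and driven by the same sample satisfy
\[
\E|X_1-X_1'|^2\le(1-2\mu\eta+C\eta^2)|x-x'|^2\le(1-\mu\eta)|x-x'|^2 .
\]
This Wasserstein contraction gives $\pi_\eta$ and the convergence. Finally, on $B$,
\[
\cS|y|^{2j}\le(1-2j\mu\eta)|y|^{2j}+C_j\eta^2(|y|+\eta)^{2j-2}.
\]
Integration against $\pi_\eta$ and induction on $j$ give the moment bounds.
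\end{proof}

The next lemma uses the two-term expansion of \cite{FGLLL}. A mollification keeps the regularity requirement at $C^4$.

\begin{lemma}\label{lem:V}
If $\|\varphi\|_{C^4}\le1$, there is a smooth function $V(x,t)$ such that, for $x\in B'$ and $t\ge0$,
\begin{gather}
|V(x,0)-\varphi(x)|\le C\eta^2,\qquad|(\partial_t-\cL)V|\le C\eta^2e^{-ct},\label{eq:V1}\\
\sum_{j=1}^4|\nabla^jV|+\sqrt\eta\,|\nabla^5V|+\sum_{j=0}^3|\nabla^j\partial_tV|\le Ce^{-ct}.\label{eq:V2}
\end{gather}
Moreover, $|\cS^n\varphi-V(\cdot,n\eta)|\le C\eta^2$ on $B$ for all $n\ge0$.
\end{lemma}

\begin{proof}
Convolve $\varphi$ at scale $\sqrt\eta$ with a $C_c^\infty$ kernel of integral one whose moments of orders $1,2,3$ vanish. The result $\bar\varphi$ satisfies $\|\bar\varphi-\varphi\|_\infty\le C\eta^2$ and $\|\bar\varphi\|_{C^j}\le C_j\eta^{-(j-4)_+/2}$.

The flow $\Xi_t$ of $-\nabla f$ maps $B'$ into itself, and $|\nabla^j\Xi_t|\le C_je^{-\mu t}$ there for $j\ge1$. For $j=1$ this is strong convexity. For $j\ge2$ it follows by induction, because each source term in the variational equation contains at least two lower derivatives of $\Xi_t$. Set
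\[
u_0(x,t)=\bar\varphi(\Xi_t(x)),\qquad u_1(x,t)=\int_0^t(\cL_2u_0)(\Xi_{t-s}(x),s)\,ds,\qquad V=u_0+\eta u_1 .
\]
For $j\ge1$, the chain rule gives $|\nabla^ju_0|\le C_j\|\bar\varphi\|_{C^j}e^{-\mu t}$ and $|\nabla^ju_1|\le C_j\|\bar\varphi\|_{C^{j+2}}\,te^{-\mu t}$. Also $\partial_tu_0=\cL_1u_0$ and
\[
\partial_tV=\cL_1V+\eta\cL_2u_0=\cL V-\eta^2\cL_2u_1 .
\]
This proves \eqref{eq:V1} and \eqref{eq:V2}. Further differentiation gives
\[
\partial_t^2V=\cL_1^2V+\eta(\cL_1\cL_2+\cL_2\cL_1)u_0,\qquad|\partial_t^3V|\le Ce^{-ct}.
\]
Comparing the Taylor expansion in $t$ with \eqref{eq:taylor}, we get $|\cS V(\cdot,t)-V(\cdot,t+\eta)|\le C\eta^3e^{-ct}$ on $B$. Since $\cS$ does not increase the supremum norm on $B$, these errors add up to at most $C\eta^2$.
\end{proof}

We now describe the competitors of \eqref{eq:sme}. A \emph{model} is a pair $(P,\pi)$, where $P$ is a Markov kernel on $\R^d$ and $\pi$ is an invariant law of $P$. Both may depend on $\eta$ in any way. Its errors at finite times and at equilibrium are
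\[
\efin=\sup_{\|\varphi\|_{C^{2N}}\le1}\ \sup_{n\eta\le1}\ \sup_{x\in B}|P^n\varphi(x)-\cS^n\varphi(x)|,\qquad
\eeq=\sup_{\|\varphi\|_{C^{2N}}\le1}|\pi(\varphi)-\pi_\eta(\varphi)| .
\]
Testing with smooth majorants and using Lemma \ref{lem:sgd}, we have
\begin{equation}\label{eq:conc}
\pi(|y|^2\wedge1)\le C(\eta+\eeq),\qquad\pi(|x|>L)\le C(\eta^3+\eeq).
\end{equation}

For finite measures, let $d_H(p,q)^2=\int(\sqrt{dp}-\sqrt{dq})^2$ be the squared Hellinger distance. It is at most $\|p-q\|_{L^1}$, and for probability measures it is at most the relative entropy. Let $p=\pi(dx)P(x,dx')$ be the law of one stationary step, and let a star denote the exchange of $x$ and $x'$. The \emph{irreversibility} of the model is
\[
D:=d_H(p,p^*).
\]
It vanishes exactly when the model is reversible. If $F(x,x')=-F(x',x)$, then $2\int F\,dp=\int F\,(dp-dp^*)$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
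\Big|\int F\,dp\Big|\le D\,\|F\|_{L^2(p)} .
\end{equation}

For $M\ge1$ and $K>0$, let $\cD(M,K)$ be the class of models in which $P$ is the time-$\eta$ kernel, and $\pi$ an invariant law, of an SDE
\begin{equation}\label{eq:sde}
dY=b(Y)\,dt+\sqrt{\eta\Lambda(Y)}\,dW
\end{equation}
with the following properties. The coefficients $b$ and $\Lambda\succeq0$ are smooth, $|b|+|\Lambda|\le M$ on $\R^d$, and
\begin{equation}\label{eq:class}
\Lambda\succeq M^{-1}I,\qquad|b|\le M(|y|+\sqrt\eta),\qquad|\nabla\Lambda|\le K\qquad\text{for }|y|\le1/M .
\end{equation}
The SDE is well posed because $\sqrt\Lambda$ is locally Lipschitz \cite[Theorem 5.2.3]{SV}. The diffusion of \cite{LW}, with its drift cut off outside $B'$, belongs to such a class with $M$ and $K$ independent of $\eta$.

\begin{proposition}\label{prop:D}
Consider a model in $\cD(M,K)$.
\begin{itemize}
\item[(i)] If $d=1$, then $D=0$.
\item[(ii)] If $K\le1/\eta$ and $\eeq\le\eta$, then $D\le C(\sqrt\eta+\eta K)$.
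\end{itemize}
\end{proposition}

\begin{proof}
(i) A regular conservative diffusion on an interval that has an invariant law is reversible with respect to that law, which is its normalized speed measure \cite{IM}. It remains to deal with the zeros of $\Lambda$. If $\Lambda(x_0)=0$ and $b(x_0)\ge0$, the comparison theorem and the fact that solutions from distinct points never meet show that $[x_0,\infty)$ and $(x_0,\infty)$ cannot be left. The case $b(x_0)\le0$ is symmetric. A stationary process cannot enter a set that it cannot leave. It therefore neither enters nor leaves any component of $\{\Lambda>0\}$, and the quoted fact applies on each component. On $\{\Lambda=0\}$ it solves a scalar autonomous ODE, so it is monotone, and by stationarity constant.

(ii) Write $U_r=\{|y|<r/M\}$, $a=\eta\Lambda$, $\beta=b-\frac12\dv a$ and $\omega=\sqrt\eta+\eta K$. By \eqref{eq:class} and \eqref{eq:conc},
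\begin{equation}\label{eq:beta}
|\beta|\le C\ \text{ on }U_1,\qquad\int_{U_1}|\beta|^2\,d\pi\le C\omega^2 .
\end{equation}

{\bf Step 1:} The Fisher information of $\pi$.

This step is a local version of an estimate in \cite{BKR}. By elliptic regularity, $\pi$ has a smooth density $\rho$ in $U_1$, and
\begin{equation}\label{eq:FP}
\dv(\Lambda\nabla\rho-2\eta^{-1}\beta\rho)=0 .
\end{equation}
In the variable $x/\eta$ this equation is uniformly elliptic with bounded coefficients. Harnack's inequality \cite[Theorem 8.20]{GT} therefore makes the values of $\rho$ comparable on interior balls of radius $\eta$. Hence $0<\rho\le C\eta^{-d}$ on $U_{3/4}$. With $\sigma=1/\log(1/\eta)$, it follows that
\begin{equation}\label{eq:rho}
c\rho\le\rho^{1-\sigma}\le C(\rho+\eta)\quad\text{on }U_{3/4}.
\end{equation}
For the second inequality, consider the cases $\rho\ge\eta$ and $\rho<\eta$ separately.

Take $\chi\in C_c^\infty(U_{3/4})$ with $0\le\chi\le1$ and $\chi=1$ on $U_{1/2}$, and let $\ell=\nabla\log\rho$. Testing \eqref{eq:FP} with $\chi^2\rho^{-\sigma}$ gives
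\[
\int(\Lambda\ell-2\eta^{-1}\beta)\cdot(\chi^2\ell-2\sigma^{-1}\chi\nabla\chi)\,\rho^{1-\sigma}dx=0 .
\]
By Young's inequality, \eqref{eq:beta} and \eqref{eq:rho},
\[
\int\chi^2|\ell|^2\rho^{1-\sigma}dx\le C\int\big(\eta^{-2}\chi^2|\beta|^2+\sigma^{-2}|\nabla\chi|^2\big)\rho^{1-\sigma}dx\le C\frac{\omega^2+\eta}{\eta^2}+C\log^2\frac1\eta .
\]
Since $\omega^2\ge\eta$, the function $w=\chi\sqrt\rho$ satisfies
\begin{equation}\label{eq:fisher}
\int|\nabla w|^2dx\le C\omega^2/\eta^2 .
\end{equation}

{\bf Step 2:} Comparison with a symmetric kernel.

Let $\tilde a=\chi_1a+(1-\chi_1)\eta I$, where $\chi_1\in C_c^\infty(U_1)$ takes values in $[0,1]$ and equals $1$ on $U_{7/8}$. Let $q(x,x')$ be the time-$\eta$ transition density of $\mathcal G=\frac12\dv(\tilde a\nabla)$. It is symmetric. Define
\[
p_1=w(x)^2dx\,P(x,dx'),\qquad p_2=w(x)^2q(x,x')\,dx\,dx' .
\]
By \eqref{eq:conc}, $d_H(p,p_1)^2=\int(1-\chi)^2d\pi\le C\eta$.

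Start $Y$ and the diffusion generated by $\mathcal G$ at $x\in U_{3/4}$. Both have bounded drift and diffusion matrix at most $C\eta$, so each leaves $U_{7/8}$ before time $\eta$ with probability at most $C\eta^2$. Inside $U_{7/8}$ they have the same diffusion matrix, and their drifts differ by $\beta$. Girsanov's formula for the relative entropy of the stopped processes gives
\[
d_H\big(P(x,\cdot),q(x,\cdot)\big)^2\le C\eta^2+\frac C\eta\,\E_x\int_0^\eta(\mathbf 1_{U_1}|\beta|^2)(Y_t)\,dt .
\]
Integrate against $w^2dx\le\pi$ and use stationarity and \eqref{eq:beta}. This yields $d_H(p_1,p_2)^2\le C\omega^2$. Finally, the spectral theorem and \eqref{eq:fisher} give
\[
d_H(p_2,p_2^*)^2=\iint(w(x)-w(x'))^2q\,dx\,dx'=2\langle w,(1-e^{\eta\mathcal G})w\rangle\le\eta\int\tilde a\nabla w\cdot\nabla w\,dx\le C\omega^2 .
\]
Thus $D\le2d_H(p,p_2)+d_H(p_2,p_2^*)\le C\omega$.
\end{proof}

\section{Main theorem: the sharp trade-off between finite times and equilibrium}\label{sec:main}

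Recall the rate $\mathfrak r(\eta,K)$ from \eqref{eq:rate}.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold. The following statements are true for all sufficiently small $\eta$.
\begin{itemize}
\item[(i)] Suppose $\kappa\ne0$. For every $M$ there is $c>0$ such that, for $K\le c/\eta$, every model in $\cD(M,K)$ satisfies
\[
\eeq\le c\eta^2\quad\Longrightarrow\quad\efin\ge c\,\mathfrak r(\eta,K).
\]
If $d=1$, this holds for every $K$.
\item[(ii)] There are $M,K_0,C,c$ such that, for every $K\in[K_0,1/\eta]$, some model in $\cD(M,K)$ has $\eeq\le C\eta^N$ and satisfies, for all $n\ge0$ and $x\in B$,
\begin{align}
|P^n\varphi(x)-\cS^n\varphi(x)|&\le C\,\mathfrak r(\eta,K)\,\|\varphi\|_{C^4},\label{eq:unif}\\
|P^n\varphi(x)-\cS^n\varphi(x)|&\le C\big(\eta^N+\eta^{-1}e^{-cn\eta}\big)\|\varphi\|_{C^{2N}}.\label{eq:late}
\end{align}
\item[(iii)] If $\kappa=0$, then (ii) holds with $K=K_0$ and with $\eta^2$ in place of $\mathfrak r(\eta,K)$.
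\end{itemize}
\end{theorem}

For $d\ge2$ and $K=1/\eta$, \eqref{eq:unif} is the estimate \eqref{eq:LW}, while \eqref{eq:late} says that the error drops to $O(\eta^N)$ after a time of order $\log(1/\eta)$.

Part (i) follows from an inequality that does not require the model to be a diffusion.

\begin{theorem}\label{thm:ineq}
Let Assumption \ref{ass}(i),(ii) hold, and let $\kappa\ne0$. For every $M$ there is $c>0$ such that, for small $\eta$, every model with
\begin{equation}\label{eq:steps}
\sup_x\int|x'-x|^6P(x,dx')\le M\eta^6
\end{equation}
satisfies
\begin{equation}\label{eq:ineq}
\eeq+(\sqrt\eta+D)\,\efin+D\eta^2\ge c\eta^2 .
\end{equation}
For reversible models, \eqref{eq:steps} is not needed.
\end{theorem}

\begin{proof}
We may assume $\efin\le\eta$ and $\eeq\le\eta^2$, since otherwise \eqref{eq:ineq} is clear. We use the following identity. Let $Y,Y'$ have the same law, let $g,h$ be bounded, and put $r=h-g^2$ and $\Delta=g(Y')-g(Y)$. Expanding the right side shows that
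\begin{equation}\label{eq:id}
\E\big[h(Y)g(Y')-g(Y)h(Y')\big]=\E\Big[\tfrac13\Delta^3+\big(r(Y)+r(Y')\big)\Delta\Big].
\end{equation}

{\bf Step 1:} The asymmetry of SGD.

Choose a unit vector $\bv$ with $\kappa_\bv:=\kappa:\bv^{\otimes3}\ne0$. Fix $g\in C_c^\infty$ equal to $\bv\cdot y$ on $B$, and let $h=g^2$. Define
\[
G_g=-\zeta\,\bv\cdot\nabla f,\qquad G_h=\zeta\big[-2(\bv\cdot y)(\bv\cdot\nabla f)+\eta\,\E(\bv\cdot\nabla f(x;\xi))^2\big],\qquad\Psi=hG_g-gG_h .
\]
These functions have bounded $C^{2N}$ norms, and $\cS\phi=\phi+\eta G_\phi$ on $B$ for $\phi\in\{g,h\}$. Apply \eqref{eq:id} to one stationary step of SGD, for which $r=0$. With Lemma \ref{lem:sgd} this gives
\begin{equation}\label{eq:asym}
\pi_\eta(\Psi)=-\frac{\eta^2}3\int\E(\bv\cdot\nabla f(x;\xi))^3\,\pi_\eta(dx)=-\frac{\kappa_\bv}3\eta^2+O(\eta^{5/2}).
\end{equation}

{\bf Step 2:} Observables adapted to the model.

Let $A=(P-1)/\eta$. The direct bound on $A\phi-G_\phi$ is only $C\efin/\eta$. We remove the factor $1/\eta$ by averaging in time, as in the perturbed test function method \cite{EK}. For $\phi\in\{g,h\}$ and $m=\lfloor1/\eta\rfloor$, put
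\[
\phi_n=P^n\phi-\eta\sum_{j=0}^{n-1}P^jG_\phi,\qquad\hat\phi=\frac1m\sum_{n=0}^{m-1}\phi_n .
\]
With $\cS$ in place of $P$, we would have $\phi_n=\phi$ on $B$. So for $n\le m$ we have $|\phi_n-\phi|\le C\efin$ on $B$, and $|\phi_n|\le C$ everywhere. Since $P\phi_n=\phi_{n+1}+\eta G_\phi$,
\[
A\hat\phi=G_\phi+\frac{\phi_m-\phi}{m\eta}.
\]

If $D=0$, let $\tilde\phi=\hat\phi$. Otherwise let $\tilde\phi=\hat\phi$ on $B$ and $\tilde\phi=\phi$ off $B$, so that $\|\tilde\phi-\phi\|_\infty\le C\efin$. In the second case \eqref{eq:steps} gives $|A\tilde\phi|\le|A\phi|+C\efin/\eta\le C$ everywhere. It also gives $|A\tilde\phi-A\hat\phi|\le C\eta^{-1}P(x,B^c)\le C\eta^5$ for $|x|\le L$. In both cases,
\begin{equation}\label{eq:adapt}
|\tilde\phi-\phi|+|A\tilde\phi-G_\phi|\le C(\efin+\eta^5)+C\,\mathbf 1_{\{|x|>L\}} .
\end{equation}

{\bf Step 3:} The asymmetry of the model.

Let $J=\pi(\tilde h\,A\tilde g-\tilde g\,A\tilde h)$. Each of $|g|,|h|,|G_g|,|G_h|$ is at most $C(|y|\wedge1)+C\eta$, so by \eqref{eq:conc} its $\pi$-integral is at most $C\sqrt\eta$. Then \eqref{eq:adapt}, \eqref{eq:conc} and \eqref{eq:asym} give
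\begin{equation}\label{eq:J1}
J=\pi(\Psi)+O(\sqrt\eta\,\efin+\eeq+\eta^3)=-\frac{\kappa_\bv}3\eta^2+O(\sqrt\eta\,\efin+\eeq+\eta^{5/2}).
\end{equation}
On the other hand, $\eta J=\E[\tilde h(Y)\tilde g(Y')-\tilde g(Y)\tilde h(Y')]$ with $(Y,Y')\sim p$. This vanishes if $D=0$. Otherwise apply \eqref{eq:id} to $\tilde g,\tilde h$. Here $\|\tilde h-\tilde g^2\|_\infty\le C\efin$, and $\|\Delta\|_{L^6(p)}\le C\eta$ by \eqref{eq:steps} and $\efin\le\eta$. The integrand on the right of \eqref{eq:id} is antisymmetric, so \eqref{eq:CS} yields
\begin{equation}\label{eq:J2}
|J|\le CD(\eta^2+\efin).
\end{equation}
Comparing \eqref{eq:J1} with \eqref{eq:J2} proves \eqref{eq:ineq}.
\end{proof}

We turn to the diffusions in parts (ii) and (iii) of Theorem \ref{thm:main}. They differ from that of \cite{LW} by a constant in the drift and by a change of $\Lambda_0$ within distance $\sqrt\eta$ of $x_*$. A parameter $\ve\in[\eta,\sqrt\eta]$ fixes the target error $\eta\ve$. There are three cases:
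\begin{itemize}
\item[(A)] $\ve=\sqrt\eta$;
\item[(B)] $\kappa=0$ and $\ve=\eta$;
\item[(C)] $d\ge2$ and $C_0\eta\le\ve\le\sqrt\eta$, where $C_0$ is a large constant.
\end{itemize}

Let $\gamma$ be the invariant law of the Ornstein--Uhlenbeck operator $\cL_*=-Hz\cdot\nabla_z+\frac12\Sigma_*:\nabla_z^2$. It is a nondegenerate Gaussian. Below, $O_0,O_1,\dots$ are finitely many disjoint open balls in $\{|z|<1\}$, and $\alpha,\alpha'$ are multi-indices of length $2,\dots,2N-1$.

The Hessians $\nabla_z^2z^\alpha$ are linearly independent on $O_0$. Inverting their Gram matrix, weighted by a bump function, gives smooth symmetric matrix fields $\Phi_\alpha(z)$ with compact support in $O_0$ and
\begin{equation}\label{eq:dual}
\tfrac12\gamma\big(\Phi_\alpha:\nabla_z^2z^{\alpha'}\big)=\mathbf 1_{\{\alpha=\alpha'\}} .
\end{equation}

In case (C) we add oscillations. By polarization, write $\kappa=\sum_{j\ge1}\kappa_j\bv_j^{\otimes3}$ as a finite sum with unit vectors $\bv_j$. Choose unit vectors $\bk_j\perp\bv_j$; this is where $d\ge2$ is used. Let $s_j=\bk_j\cdot\Sigma_*\bk_j$. The same Gram argument gives $\psi_j\in C_c^\infty(O_j)$ with
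\[
\gamma(\psi_jq)=-\tfrac13\kappa_js_j\,\gamma(q)\quad\text{for all polynomials $q$ of degree at most }2N .
\]
Take $\chi_j\in C_c^\infty(O_j)$ equal to $1$ near the support of $\psi_j$, and set
\begin{gather*}
Q_j(z,\tau)=\chi_j(z)\sin\tau\ \bv_j\otimes\bv_j+\psi_j(z)\cos\tau\ (\bv_j\otimes\bk_j+\bk_j\otimes\bv_j),\\
\cT=\sum_j\frac{\psi_j}{2s_j}(\bv_j\cdot\nabla_z)^3 .
\end{gather*}
The amplitude is $\theta=(\eta/\ve)^{1/3}$ and the length scale is $\delta=\sqrt\eta/\theta^2$, so that
\begin{equation}\label{eq:scales}
\theta^2\delta=\sqrt\eta,\qquad\theta\delta^2=\ve,\qquad\frac\theta{\delta\sqrt\eta}=\frac1\ve,\qquad\delta\le\eta^{1/6}.
\end{equation}
In cases (A) and (B) there are no $Q_j$, and $\cT=0$. In all three cases,
\begin{equation}\label{eq:match}
\sqrt\eta\;\gamma\big(\cT z^\alpha+\tfrac16\kappa:\nabla_z^3z^\alpha\big)=O(\ve),
\end{equation}
and the left side is zero in (B) and (C).

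For a vector $\lambda=(\lambda_\alpha)$ with $|\lambda|\le\eta^{1/4}$, consider \eqref{eq:sde} with
\begin{equation}\label{eq:coef}
b=b_0-\pi_\eta(b_0),\qquad\Lambda=\Lambda_0+\sum_\alpha\lambda_\alpha\Phi_\alpha(z)+\theta\sum_jQ_j\Big(z,\frac{\bk_j\cdot z}\delta\Big),
\end{equation}
where $b$ is smoothly cut off outside $B'$. Since $\theta\le C_0^{-1/3}$, we can fix $C_0$ so that $\Lambda\succeq\frac12\Sigma_*$ on $\{|z|\le1\}$. Stationarity of SGD gives $\pi_\eta(\nabla f)=0$, and therefore
\begin{equation}\label{eq:shift}
\pi_\eta(b_0)=-\frac\eta2\,\pi_\eta\big((\nabla^2f-H)\nabla f\big)=O(\eta^2).
\end{equation}
Let $\cA$ be the generator of this diffusion. Without the $Q_j$, it becomes
\begin{equation}\label{eq:A0}
\cA^0=\cL-\pi_\eta(b_0)\cdot\nabla_x+\frac12\sum_\alpha\lambda_\alpha\Phi_\alpha:\nabla_z^2 .
\end{equation}
The constants in the next two lemmas do not depend on $\eta$, $\ve$ or $\lambda$. The first lemma says that the oscillations act as the third-order operator $\sqrt\eta\,\cT$.

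\begin{lemma}\label{lem:corr}
There is a linear differential operator $\cC$, with smooth coefficients supported in $\{|z|<1\}$, such that every smooth $u$ satisfies
\[
|\cC u|\le C\ve\sum_{i=2}^3|\nabla_z^iu|,\qquad
\big|\cA(u+\cC u)-\cA^0u-\sqrt\eta\,\cT u\big|\le C\ve\,\mathbf 1_{\{|z|<1\}}\sum_{i=2}^5|\nabla_z^iu| .
\]
\end{lemma}

\begin{proof}
In cases (A) and (B), take $\cC=0$. In case (C) the balls are disjoint, so we work in one $O_j$, $j\ge1$, and drop the index. All spatial derivatives are in $z$. In this ball,
\[
\cA=\tilde b\cdot\nabla+\tfrac12(\Sigma+\theta Q):\nabla^2,\qquad\tilde b=b/\sqrt\eta,\quad\Sigma=\Sigma(x_*+\sqrt\eta z).
\]
The fields $\tilde b$ and $(\Sigma-\Sigma_*)/\sqrt\eta$ are bounded, together with their derivatives. Since $\bk\perp\bv$, we have $Q\bk=\psi\cos\tau\,\bv$ and $\bk\cdot Q\bk=0$. Put $s(z)=\bk\cdot\Sigma\bk$. On functions $W(z,\tau)$ evaluated at $\tau=\bk\cdot z/\delta$, the generator acts as
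\[
\frac s{2\delta^2}\partial_\tau^2+\frac1\delta\cB+\cA_z,\qquad
\cB=\big[\tilde b\cdot\bk+(\Sigma\bk+\theta\psi\cos\tau\,\bv)\cdot\nabla\big]\partial_\tau ,
\]
where $\cA_z$ is $\cA$ with $\tau$ frozen. Let
\[
W_2=s^{-1}Q:\nabla^2u=s^{-1}\big(\chi\sin\tau\,\partial_\bv^2u+2\psi\cos\tau\,\partial_\bv\partial_\bk u\big),
\]
so that $\frac s2\partial_\tau^2W_2=-\frac12Q:\nabla^2u$. Write $\langle\cdot\rangle$ for the mean over $\tau$. Only the term with $\cos^2\tau$ contributes to $\langle\cB W_2\rangle$, and $\chi=1$ near the support of $\psi$. Hence
\[
\langle\cB W_2\rangle=\frac\theta2\psi\,\partial_\bv\big(s^{-1}\partial_\bv^2u\big)=\theta\,\cT u+O\big(\theta\sqrt\eta\,(|\nabla^2u|+|\nabla^3u|)\big).
\]
Let $W_3$ be the trigonometric polynomial in $\tau$ with mean zero that solves
\[
\tfrac s2\partial_\tau^2W_3=\langle\cB W_2\rangle-\cB W_2 .
\]
It is linear in $\nabla^2u$ and $\nabla^3u$, and its coefficients are compactly supported in the ball and bounded together with their derivatives. Set $\cC u=\theta\delta^2(W_2+\delta W_3)$. Then
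\[
\cA(u+\cC u)=\cA^0u+\theta\delta\langle\cB W_2\rangle+\theta\delta^2\big(\cA_zW_2+\cB W_3+\delta\cA_zW_3\big).
\]
Both estimates now follow from \eqref{eq:scales} and $\eta\le\ve$.
\end{proof}

\begin{lemma}\label{lem:erg}
The diffusion \eqref{eq:coef} leaves $B'$ invariant and has a unique invariant law $\pi^\lambda$ there. This law is weakly continuous in $\lambda$. For $x\in B'$ and $j\ge1$,
\[
\pi^\lambda(|z|^j)\le C_j,\qquad|\E_x\varphi(Y_t)-\pi^\lambda(\varphi)|\le C\eta^{-1}e^{-ct}\|\varphi\|_\infty .
\]
\end{lemma}

\begin{proof}
For $R+1\le|x|\le R+2$ the noise vanishes and $x\cdot b<0$, so $B'$ is invariant. On $B'$ we have $y\cdot b\le-\mu|y|^2+C\eta$, and hence
\begin{equation}\label{eq:lyap}
\cA|z|^{2j}\le-2j\mu|z|^{2j}+C_j|z|^{2j-2}.
\end{equation}
Fix $r\ge1$. For small $\eta$, the operator $\cA$ in the variable $z$ has bounded, uniformly elliptic coefficients on $\{|z|<2r\}$. By the Krylov--Safonov inequality \cite{KS}, nonnegative solutions of $\partial_tu=\cA u$ satisfy $u(z,2)\ge c_ru(0,1)$ for $|z|\le r$. The constant depends only on $d$, $r$ and the bounds just mentioned, and not on the regularity of the coefficients. So the time-$2$ transition laws from $\{|z|\le r\}$ all dominate $c_r$ times one probability measure.

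For large $r$, this minorization and \eqref{eq:lyap} with $j=1$ are the hypotheses of Harris' theorem \cite{HM}. It gives a unique invariant law and the bound $C(1+|z|^2)e^{-ct}\|\varphi\|_\infty$, with constants depending only on those in the hypotheses. On $B'$ we have $|z|^2\le C/\eta$. The moment bounds follow from \eqref{eq:lyap}. Finally, for continuous $\varphi$, the expectation $\E_x\varphi(Y_t)$ is continuous in $\lambda$ and converges to $\pi^\lambda(\varphi)$ uniformly in $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We begin with (i). By the Burkholder--Davis--Gundy inequality, models in $\cD(M,K)$ satisfy \eqref{eq:steps} with a constant depending only on $M$ and $d$. Proposition \ref{prop:D} gives $D=0$ if $d=1$, and $D\le C(\sqrt\eta+\eta K)$ otherwise. If the constant $c$ in (i) is small enough, then $\eeq+D\eta^2$ is at most half of the right side of \eqref{eq:ineq}. Therefore $\efin\ge c'\eta^2/(\sqrt\eta+D)$, which is at least a constant times $\mathfrak r(\eta,K)$.

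For (ii) and (iii) we use the diffusion \eqref{eq:coef}.

{\bf Step 1:} Both invariant laws are nearly Gaussian.

Let $\mathcal F$ be the class of smooth functions of $z$ whose derivatives all have polynomial growth. Fix $u\in\mathcal F$. In this step the constants may depend on the fixed function.

Integrate \eqref{eq:taylor} against $\pi_\eta$ and divide by $\eta$. We have $\nabla_x=\eta^{-1/2}\nabla_z$, and on $B$ we have $|\cL_1^2u|\le C(1+|z|)^C$ and $\E[\nabla f(x;\xi)^{\otimes3}]=\kappa+O(\sqrt\eta|z|)$. Lemma \ref{lem:sgd} therefore gives
\begin{equation}\label{eq:st1}
\pi_\eta(\cL u)=\frac{\sqrt\eta}6\,\pi_\eta(\kappa:\nabla_z^3u)+O(\eta).
\end{equation}
Similarly, $\pi^\lambda(\cA(u+\cC u))=0$. By Lemmas \ref{lem:corr} and \ref{lem:erg}, together with \eqref{eq:shift} and \eqref{eq:A0},
\begin{equation}\label{eq:st2}
\pi^\lambda(\cL u)=-\sqrt\eta\,\pi^\lambda(\cT u)-\frac12\sum_\alpha\lambda_\alpha\pi^\lambda(\Phi_\alpha:\nabla_z^2u)+O(\ve).
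\end{equation}
Given $\phi\in\mathcal F$, let $u=-\int_0^\infty(e^{t\cL_*}\phi-\gamma(\phi))\,dt$. Mehler's formula shows that $u\in\mathcal F$, and $\cL_*u=\phi-\gamma(\phi)$. On $B'$ we have $|\cL u-\cL_*u|\le C\sqrt\eta(1+|z|)^C$. Hence \eqref{eq:st1} and \eqref{eq:st2} imply
\begin{equation}\label{eq:gauss}
|\pi_\eta(\phi)-\gamma(\phi)|\le C\sqrt\eta,\qquad|\pi^\lambda(\phi)-\gamma(\phi)|\le C(\sqrt\eta+|\lambda|).
\end{equation}

{\bf Step 2:} The choice of $\lambda$.

Let $\Gamma_\alpha(\lambda)=(\pi^\lambda-\pi_\eta)(\cL z^\alpha)$, which is continuous in $\lambda$. Take $u=z^\alpha$ in \eqref{eq:st1} and \eqref{eq:st2}, and use \eqref{eq:gauss} to replace both laws by $\gamma$ on the right sides. This costs $O((\sqrt\eta+|\lambda|)^2)$. By \eqref{eq:dual} and \eqref{eq:match},
\[
|\lambda+\Gamma(\lambda)|\le C_1(\ve+|\lambda|^2).
\]
For small $\eta$, the map $\lambda\mapsto\lambda+\Gamma(\lambda)$ thus sends the ball $\{|\lambda|\le2C_1\ve\}$ into itself. Brouwer's theorem gives a zero of $\Gamma$ in this ball. Fix this $\lambda$ and write $\pi=\pi^\lambda$. Stationarity also gives $\pi(b)=0$, that is, $\pi(b_0)=\pi_\eta(b_0)$. Consequently
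\begin{equation}\label{eq:exact}
(\pi-\pi_\eta)(\cL q)=0\quad\text{for every polynomial $q$ of degree at most }2N-1 .
\end{equation}

{\bf Step 3:} The error at equilibrium.

Let $\mathcal P$ be the span of the monomials in $y$ of degrees $1,\dots,2N-1$, and let $\Pi$ extract these terms from a Taylor expansion at $x_*$. On $\mathcal P$, the operator $\Pi\cL_1$ is block triangular with respect to the degree. Its diagonal blocks are given by $-Hy\cdot\nabla$, whose eigenvalues are at most $-\mu$. So $\Pi\cL=\Pi\cL_1+O(\eta)$ has a uniformly bounded inverse on $\mathcal P$.

Given $\|\varphi\|_{C^{2N}}\le1$, solve $\Pi\cL q=\Pi\varphi$ with $q\in\mathcal P$. On $B'$, the function $\varphi-\cL q$ then differs from a constant by at most $C|y|^{2N}$. By \eqref{eq:exact} and the moment bounds, $|(\pi-\pi_\eta)(\varphi)|\le C\eta^N$. Thus $\eeq\le C\eta^N$, and Lemmas \ref{lem:sgd} and \ref{lem:erg} give \eqref{eq:late}.

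{\bf Step 4:} The error at all times.

Let $\|\varphi\|_{C^4}\le1$, take $V$ from Lemma \ref{lem:V}, and put $\tilde V=V+\cC V$. By \eqref{eq:V2},
\[
\sum_{i=2}^5|\nabla_z^iV|+\sum_{i=2}^3|\nabla_z^i\partial_tV|\le C\eta e^{-ct},\qquad\sqrt\eta\,|\cT V|\le C\eta^2e^{-ct}.
\]
By \eqref{eq:shift}, \eqref{eq:A0} and $|\lambda|\le C\ve$, we also have $|\cA^0V-\cL V|\le C\eta\ve e^{-ct}$. Lemma \ref{lem:corr} and \eqref{eq:V1} now give, on $B'$,
\[
|\tilde V-V|\le C\eta\ve,\qquad|(\partial_t-\cA)\tilde V|\le C\eta\ve\,e^{-ct}.
\]
It\^o's formula for $s\mapsto\tilde V(Y_s,t-s)$ yields $|\E_x\varphi(Y_t)-V(x,t)|\le C\eta\ve$. With the last assertion of Lemma \ref{lem:V}, we obtain
\begin{equation}\label{eq:final}
\sup_{n\ge0}\sup_{x\in B}|P^n\varphi(x)-\cS^n\varphi(x)|\le C\eta\ve .
\end{equation}

{\bf Step 5:} The Lipschitz constant.

The coefficients \eqref{eq:coef} satisfy the conditions involving $M$ for one fixed $M$. Since $|\lambda|\le C\sqrt\eta$, we have $|\nabla_x\Lambda|\le K_0$ in cases (A) and (B), for some constant $K_0$. In case (C), \eqref{eq:scales} gives $|\nabla_x\Lambda|\le C_2/\ve$.

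Case (B) proves (iii). If $d=1$ or $K<C_2\eta^{-1/2}$, then $\eta^{3/2}\le C\mathfrak r(\eta,K)$, and case (A) proves (ii). Otherwise use case (C) with $\ve=\max\{C_2/K,C_0\eta\}$. Since $K\le1/\eta$, we have $\eta\ve\le C\mathfrak r(\eta,K)$, and \eqref{eq:final} gives \eqref{eq:unif}.
\end{proof}

\section{Discussions}\label{sec:disc}

\subsection{Significance of the trade-off}

Let $\kappa\ne0$ and keep $M$ and $K$ bounded. This covers the usual modified equations, whose coefficients are polynomials in $\eta$ with smooth coefficient functions. Theorem \ref{thm:main} leaves exactly two optimal choices. One can have order $2$ both at finite times and at equilibrium, as in \cite{LW}. Or one can have order $3/2$ at finite times and any order at equilibrium. No intermediate choice gains anything: the full half order is lost as soon as the equilibrium error falls below $c\eta^2$.

In particular, the equilibrium bound of \cite{LW} is sharp for every loss in Assumption \ref{ass} with $\kappa\neq0$. It stays sharp after any correction of the coefficients within this class that preserves second order on $[0,1]$.

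\subsection{Discussion on irreversibility}

Theorem \ref{thm:ineq} also applies to processes with jumps. Suppose a family of models satisfies \eqref{eq:steps}, $\efin=O(\eta^2)$ and $\eeq=o(\eta^2)$. Then $D$ is bounded below as $\eta\to0$. The entropy produced in one stationary step, that is, the relative entropy of $p$ with respect to $p^*$, is at least $D^2$ and so is bounded below too. A reversible model, such as a Metropolis chain with target $\pi_\eta$, cannot meet both accuracy requirements.

For $d\ge2$, the dependence on $D$ in \eqref{eq:ineq} is optimal. By Proposition \ref{prop:D}, the models of Theorem \ref{thm:main}(ii) satisfy
\[
(\sqrt\eta+D)\,\efin\le C(\sqrt\eta+\eta K)\,\mathfrak r(\eta,K)\le C\eta^2 .
\]
Hence, for $C\eta^2\le\epsilon\le c\eta^{3/2}$, the least irreversibility compatible with $\efin\le\epsilon$ and $\eeq\le c\eta^2$ is of order $\eta^2/\epsilon$.

\subsection{Limitations and possible future work}

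Parts (ii) and (iii) of Theorem \ref{thm:main} are existence results. The oscillating term is explicit, but the finitely many numbers $\lambda_\alpha$ come from a fixed point argument, and they and $\pi_\eta(b_0)$ depend on stationary averages of SGD. We do not claim that these diffusions are efficient to simulate.

The lower bounds concern time-homogeneous Markov models on the parameter space, with the error taken uniformly over initial points as in \eqref{eq:LW}. For $d\ge2$ we prove no lower bound when $K>c/\eta$, and the constructions do not cover singular $\Sigma_*$. When $\kappa=0$, we expect the first nonzero higher cumulant of the noise to cause a similar trade-off at a higher order, but we have not proved this.

\end{document}
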